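# Distributional Max-Ent Policy Evaluation: an Elementary Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Entropy (Max-Ent) estimation can be used to evaluate the return distribution of a policy. Zamboni, Metelli and Restelli (2023) bounded its KL error in terms of the empirical Lagrange multipliers and the Rademacher complexity of the features, under a covariance assumption and up to higher-order terms. We give a short, self-contained proof of their theorem. It consists of an exact identity for the error and an averaging argument over swaps between two samples, and it invokes no concentration or symmetrization theorem. The resulting bound has smaller constants, no covariance assumption and no neglected terms. It also remains valid when the state aggregation is chosen from the data.

## 1 Introduction

Distributional Reinforcement Learning [Bellemare et al., 2023] studies the whole law of the return of a policy. Zamboni et al. [2023] estimate this law by maximizing entropy under empirical feature constraints, a method they call D-Max-Ent PE. Their main theorem controls the error through the norm of the empirical multipliers $\hat\lambda$, which the learner can compute.

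Their proof takes six lemmas and several auxiliary ones. It compares the estimate with the population Max-Ent solution, which brings in unknown multipliers $\bar\lambda$. After symmetrization and McDiarmid's inequality, it removes $\bar\lambda$ through a Bregman-divergence estimate and a quadratic inequality. This raises a first question:

Q1: *How little is needed to prove the bound?*

In Section 3 we show that the triangle, Hölder, Jensen and Markov inequalities suffice, together with $\cosh u\le e^{u^2/2}$. The complete proof is Appendix A. Since the bound was designed to guide the choice of features, there is a second question:

Q2: *Does the bound survive when the features are selected on the same sample?*

In Section 4 we show that it does, with the complexity of the class being searched. Section 5 credits the ideas we use and compares the proof with the shortest alternative we know.

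## 2 Preliminaries

### 2.1 Distributions of Returns

Fix a policy $\pi$ in a discounted Markov decision process with finite state space $\mathcal S$. Let $\eta^\pi$ be the joint law of the initial state and the discounted return, on a space $\mathcal X\subseteq\mathcal S\times\mathbb R$. We identify distributions with their densities with respect to a reference measure $\nu$, and write $H(p)=-\mathbb E_p[\log p]$ and $KL(p\|q)=\mathbb E_p[\log(p/q)]$. The data $x=(x_1,\dots,x_N)$ are i.i.d. draws from $\eta^\pi$.

### 2.2 Maximum Entropy Estimation

Let $\mathcal F=\{f_j\}_{j\in[M]}$ be a finite or countable family of measurable features with $|f_j|\le F$, where $0<F<\infty$. Put

$$f=(f_j)_{j\in[M]},\qquad \mu=\mathbb E_{\eta^\pi}[f],\qquad \hat\mu=\frac1N\sum_{i=1}^N f(x_i).$$

For $\|\lambda\|_1<\infty$, define

$$\eta_\lambda=e^{\langle\lambda,f\rangle-A(\lambda)},\qquad A(\lambda)=\log\int e^{\langle\lambda,f\rangle}\,d\nu .$$

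The exponent is bounded, so these densities exist exactly when $\nu$ is finite, which we assume.

The Max-Ent estimate $\hat\eta$ maximizes $H(\eta)$ subject to $\mathbb E_\eta[f]=\hat\mu$. Its multipliers are the vector $\hat\lambda$ with $\hat\eta=\eta_{\hat\lambda}$. As in the original theorem, statements involving $\hat\lambda$ concern the samples for which it exists.

Finally, for $\delta\in(0,1)$ and independent uniform signs $\omega_i$, set

$$\tilde{\mathcal L}(\eta)=-\frac1N\sum_{i=1}^N\log\eta(x_i),\qquad
\mathcal R_N(\Phi)=\mathbb E_\omega\sup_{\phi\in\Phi}\Big|\frac1N\sum_{i=1}^N\omega_i\phi(x_i)\Big|,\qquad
\tau=F\sqrt{\frac{\log(1/\delta)}{2N}}.$$

Thus $\mathcal R_N(\Phi)$ is the empirical Rademacher complexity of a class $\Phi$. It includes the absolute value, as in the proof of Lemma 6 of Zamboni et al. [2023].

## 3 Distributional Policy Evaluation: A Direct Analysis

### 3.1 Generalization Error Bound

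Theorem 1 of Zamboni et al. [2023] assumes that $\mathcal F\subseteq\Phi$ and that the empirical covariance matrix of the features is nonsingular. It asserts that, with probability at least $1-\delta$,

$$KL(\eta^\pi\|\hat\eta)\precsim -H(\eta^\pi)+\tilde{\mathcal L}(\hat\eta)+10\|\hat\lambda\|_1\big(\mathcal R_N(\Phi)+\tau\big),\tag{1}$$

where $\precsim$ hides terms that decay faster in $N$. We prove the following.

**Theorem 1** (Generalization bound without remainder). *For every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\lambda$ with $\|\lambda\|_1<\infty$ simultaneously satisfy*

$$KL(\eta^\pi\|\eta_\lambda)\le -H(\eta^\pi)+\tilde{\mathcal L}(\eta_\lambda)+\|\lambda\|_1\big(2\mathcal R_N(\mathcal F)+8\tau\big).\tag{2}$$

Taking $\lambda=\hat\lambda$ and using $\mathcal R_N(\mathcal F)\le\mathcal R_N(\Phi)$ gives (1) with $\le$ in place of $\precsim$, and without the covariance assumption.

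Some texts, including Mohri et al. [2018], define $\mathcal R_N$ without the absolute value. Appendix B shows that (1) holds under that convention too: for a fixed finite feature set, once higher-order terms are allowed, the Rademacher term can be deleted altogether.

### 3.2 Proof Sketch

The log-partition function cancels between the true and the empirical log-loss, leaving exactly $\langle\lambda,\hat\mu-\mu\rangle$. It is therefore enough to bound $\|\hat\mu-\mu\|_\infty-2\mathcal R_N(\mathcal F)$, in which no multiplier appears.

To do so, we draw a second sample and swap its points with those of the first. The quantity becomes a function of $N$ signs. By the triangle inequality, its average is at most zero and each sign has a bounded effect. Averaging its exponential one sign at a time gives the tail bound.

## 4 Data-Dependent State Aggregation

We now answer Q2. Let $\mathcal X=\mathcal S\times[-G_{\max},G_{\max}]$. A partition of $\mathcal S$ defines one feature $f_C(s,g)=g\,\mathbb 1[s\in C]$ for each cell $C$. The Progressive Factorization algorithm of Zamboni et al. [2023] selects the partition using the sample.

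**Corollary 1.** *With probability at least $1-\delta$, the Max-Ent estimates of all partitions simultaneously satisfy*

$$KL(\eta^\pi\|\hat\eta)\le -H(\eta^\pi)+\tilde{\mathcal L}(\hat\eta)+\|\hat\lambda\|_1G_{\max}\left(2\sqrt{\frac{|\mathcal S|}{N}}+8\sqrt{\frac{\log(1/\delta)}{2N}}\right).$$

*Proof.* Apply Theorem 1 to $\mathcal F=\{f_C:C\subseteq\mathcal S\}$, extending each $\hat\lambda$ by zeros. Write $x_i=(s_i,g_i)$ and let $N_s$ count the samples with $s_i=s$. By Cauchy–Schwarz, applied twice,

$$N\mathcal R_N(\mathcal F)\le\sum_{s}\mathbb E_\omega\Big|\sum_{i:\,s_i=s}\omega_ig_i\Big|\le G_{\max}\sum_s\sqrt{N_s}\le G_{\max}\sqrt{|\mathcal S|N}.\qquad\square$$

## 5 Discussion

### 5.1 Related Works

**Distributional Reinforcement Learning** The estimator and the bound (1) are due to Zamboni et al. [2023], and theirs is the only published proof of (1) that we know. Bringas Miranda et al. [2026] also reconstruct return distributions by Max-Ent. Their KL guarantees concern the approximation of smooth densities from polynomial moments.

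**Maximum Entropy** Reducing the log-loss gap to the deviation of the feature means is an idea of Dudík et al. [2004], who used it for regularized Max-Ent. Cortes et al. [2015] and Mohri et al. [2018, Ch. 12] combine it with Rademacher complexity. Our Lemma 1 is this reduction. It holds for all $\lambda$ at once, so it applies directly to the unregularized $\hat\lambda$.

**Uniform Deviations** The inequality in our Lemma 2 is of a classical type. Swapping points between two samples goes back to Vapnik and Chervonenkis [1971], and Panchenko [2003] used it to reduce concentration to the discrete cube. Treating the deviation minus its empirical penalty as a single variable is the approach of Bartlett et al. [2002]. Averaging one coordinate at a time is the method of Azuma [1967] and McDiarmid [1989].

The shortest other route to (1) that we can assemble from these works follows Lemma 1 with the symmetrization lemma and McDiarmid's inequality. That route lowers the constant 8, but it imports two theorems, the second of which rests on Hoeffding's lemma and a martingale decomposition over the sample space. In our proof, one family of swaps controls both the mean and the tail. The martingale is then replaced by finite averages, and Hoeffding's lemma by the bound on $\cosh$.

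### 5.2 Conclusions and Future Works

The generalization bound for D-Max-Ent PE uses only the exponential form of the estimate and the boundedness of the features. Optimality plays no role, so (2) also covers multipliers returned by an inexact solver. A natural next step is to find an equally short argument for returns collected along a single trajectory.

## A Main Proof and Lemmas

Throughout, $\|\cdot\|$ is the supremum norm over the feature index.

**Initial Step**

**Lemma 1.** *For every sample and every $\lambda$ with $\|\lambda\|_1<\infty$,*

$$KL(\eta^\pi\|\eta_\lambda)=-H(\eta^\pi)+\tilde{\mathcal L}(\eta_\lambda)+\langle\lambda,\hat\mu-\mu\rangle .$$

*Proof.* By definition, $KL(\eta^\pi\|\eta_\lambda)=-H(\eta^\pi)+A(\lambda)-\langle\lambda,\mu\rangle$ and $\tilde{\mathcal L}(\eta_\lambda)=A(\lambda)-\langle\lambda,\hat\mu\rangle$. $\square$

**Intermediate Step**

**Lemma 2.** *With probability at least $1-\delta$, we have $\|\hat\mu-\mu\|\le2\mathcal R_N(\mathcal F)+8\tau$.*

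*Proof.* For $z\in\mathcal X^N$ let $r(z)=\mathbb E_\omega\|\sum_i\omega_if(z_i)\|$, and put $Z=N\|\hat\mu-\mu\|-2r(x)$. We must show that $\mathbb P(Z>8N\tau)\le\delta$.

Let $y$ be an independent copy of $x$, and let $d_i=f(x_i)-f(y_i)$. For $\varepsilon\in\{\pm1\}^N$, let $z^\varepsilon_i$ be $x_i$ if $\varepsilon_i=1$ and $y_i$ otherwise, so that $\varepsilon_id_i=f(z_i^\varepsilon)-f(z_i^{-\varepsilon})$. Define

$$W(\varepsilon)=\Big\|\sum_i\varepsilon_id_i\Big\|-2r(z^\varepsilon).$$

Each pair $(z^\varepsilon,z^{-\varepsilon})$ has the law of $(x,y)$, so all the variables $W(\varepsilon)$ have the same law. Also $Z\le\mathbb E_yW(1,\dots,1)$, by convexity of the norm. Hence, for $t>0$ and uniform $\varepsilon$, Jensen's inequality gives

$$\mathbb E\,e^{tZ}\le\mathbb E_{x,y}\,\mathbb E_\varepsilon\,e^{tW(\varepsilon)}.\tag{3}$$

Now fix $x$ and $y$. The triangle inequality gives two facts.

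(a) *The average $\mathbb E_\varepsilon W$ is at most $0$.* This follows by averaging over $\varepsilon$ the bound

$$\mathbb E_\omega\Big\|\sum_i\omega_id_i\Big\|=\mathbb E_\omega\Big\|\sum_i\omega_i\varepsilon_id_i\Big\|\le r(z^\varepsilon)+r(z^{-\varepsilon}).$$

(b) *Flipping one sign $\varepsilon_i$ changes $W$ by at most $8F$.* Indeed, each of the two terms of $W$ changes by at most $2\|d_i\|\le4F$.

For real numbers with $|a-b|\le8F$,

$$\frac{e^{ta}+e^{tb}}2=e^{t(a+b)/2}\cosh\frac{t(a-b)}2\le e^{t(a+b)/2}\,e^{8F^2t^2}.$$

So, by (b), the average over one sign can be moved into the exponent at the cost of a factor $e^{8F^2t^2}$. The averaged function still satisfies (b) in the remaining signs. Doing this $N$ times and then using (a), we get

$$\mathbb E_\varepsilon\,e^{tW}\le e^{t\,\mathbb E_\varepsilon W}\,e^{8NF^2t^2}\le e^{8NF^2t^2}.$$

By (3) and Markov's inequality with $t=\tau/(2F^2)$,

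$$\mathbb P(Z>8N\tau)\le e^{8NF^2t^2-8N\tau t}=e^{-2N\tau^2/F^2}=\delta.\qquad\square$$

**Final Step**

*Proof of Theorem 1.* In Lemma 1, bound $\langle\lambda,\hat\mu-\mu\rangle\le\|\lambda\|_1\|\hat\mu-\mu\|$. Then apply Lemma 2, whose event does not depend on $\lambda$. $\square$

## B Further Discussion about the Rademacher Term

This appendix is not used in the proof of Theorem 1. It shows that (1) holds with any nonnegative quantity in place of $\mathcal R_N(\Phi)$, so the convention for that term is immaterial. The argument is the classical expansion around the population parameter, as in White [1982].

We work in the setting of Zamboni et al. [2023]. The terms they neglect are finite only when $M<\infty$. Their covariance assumption requires $\mathrm{Cov}_{\eta^\pi}(f)$ to be nonsingular, since otherwise the empirical covariance is almost surely singular.

**Proposition 1.** *Let $M<\infty$, let $\mathrm{Cov}_{\eta^\pi}(f)$ be nonsingular, and let $\delta\in(0,1)$. There is a constant $C=C(\eta^\pi,\nu,\mathcal F,\delta)$ such that, for every $N$, with probability at least $1-\delta$,*

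$$KL(\eta^\pi\|\hat\eta)\le-H(\eta^\pi)+\tilde{\mathcal L}(\hat\eta)+4\|\hat\lambda\|_1\tau+\frac{C(1+\|\hat\lambda\|_1)}N .$$

*Proof.* For $u\neq0$, the function $\langle u,f-\mu\rangle$ has mean zero and positive variance under $\eta^\pi$. It is therefore positive on a set of positive $\nu$-measure, and it is not $\nu$-a.e. constant.

By the first property, the smooth convex function $A(\lambda)-\langle\lambda,\mu\rangle=\log\int e^{\langle\lambda,f-\mu\rangle}d\nu$ tends to infinity along every ray from the origin. It thus has a minimizer $\bar\lambda$, and $\nabla A(\bar\lambda)=\mu$. By the second property, $\nabla^2A(\lambda)=\mathrm{Cov}_{\eta_\lambda}(f)$ is positive definite everywhere, so $\nabla A$ is injective.

Put $\Delta=\|\hat\mu-\mu\|$. Since $\nabla A(\hat\lambda)=\hat\mu$, the inverse function theorem gives $K,\rho>0$, independent of $N$, such that $\|\hat\lambda-\bar\lambda\|_1\le K\Delta$ whenever $\Delta\le\rho$.

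Hoeffding's inequality [1963] states that an average of $N$ i.i.d. variables in $[-a,a]$ exceeds its mean by more than $s>0$ with probability at most $e^{-Ns^2/(2a^2)}$. Apply it to $\langle\bar\lambda,f\rangle$ with $a=F\|\bar\lambda\|_1$, the case $\bar\lambda=0$ being trivial. Also apply Markov's inequality to $\Delta^2$, whose mean is at most $MF^2/N$. The bounds

$$\langle\bar\lambda,\hat\mu-\mu\rangle\le4\|\bar\lambda\|_1\tau,\qquad \Delta^2\le\frac{MF^2}{(\delta-\delta^4)N}$$

then fail with probability at most $\delta^4$ and $\delta-\delta^4$, respectively. Suppose that both hold. If $\Delta\le\rho$, then

$$\langle\hat\lambda,\hat\mu-\mu\rangle\le4\|\bar\lambda\|_1\tau+K\Delta^2\le4\|\hat\lambda\|_1\tau+K\Delta(4\tau+\Delta).$$

If $\Delta>\rho$, then $\langle\hat\lambda,\hat\mu-\mu\rangle\le\|\hat\lambda\|_1\Delta\le\|\hat\lambda\|_1\Delta^2/\rho$. Both $\Delta$ and $\tau$ are at most a constant times $N^{-1/2}$, so Lemma 1 gives the claim in either case. $\square$
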